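# Submodular neural networks and entropy functions: simulation and separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural networks that are submodular by construction, such as deep submodular functions and deep submodular peripteral networks, and compare them with entropy functions. Our first result simulates such networks, neuron by neuron, with arrangements of real subspaces. It follows that monotone deep submodular functions are limits of rescaled entropy functions. It also follows that peripteral networks are not universal, which answers a question of Bhatt, Das and Bilmes. Our main result is a separation that holds at every size and depth. We give an entropy function of $n$ discrete variables that an unrestricted network of polynomial size computes exactly, but that no deep submodular function approximates within a factor $o(n^{1/4})$. The same bound holds against every Gaussian entropy and log-determinant model. For general monotone submodular targets it improves to $\Omega((n/\log n)^{1/3})$. The proof rests on a dimension-free inequality for log-determinants under pairwise independent sampling.

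## 1 Introduction

Tasks such as summarization, feature selection and experimental design call for a predictor that assigns a value to each subset of a ground set $V=[n]$. To optimize the predictor afterwards, one wants it to be *submodular*:
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq V.$$
All our set functions vanish on $\emptyset$. A monotone submodular function is called a *polymatroid*. The basic example is the *entropy function* $S\mapsto H\big((Z_e)_{e\in S}\big)$ of $n$ finitely valued random variables.

Submodularity can be built into a network by using non-negative weights and concave activations. This gives the *deep submodular functions* (DSFs) of [7, 10]. *Deep submodular peripteral networks* (DSPNs) [6] add a first layer of weighted matroid rank functions. We call both *submodular networks*; the definition is in Section 3. A network is *real* if its matroids are representable over $\mathbb R$. Every DSF is real, as is every DSPN built from uniform, partition, laminar, graphic or transversal matroids.

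What does the guarantee cost in expressive power? Bilmes and Bai [7] showed that DSFs cannot exactly represent every graphic matroid rank function, and proposed comparing DSFs with entropy functions. Bhatt, Das and Bilmes [6] left open whether DSPNs, with a free choice of matroids, represent all polymatroids. For learning, the approximate versions of these questions matter most. We say that $N$ *$\alpha$-approximates* $f$ if
$$f(S)\le N(S)\le\alpha f(S)\qquad\text{for all }S\subseteq V.$$

Our approach parallels the work of Mikulincer and Reichman [20] on monotone threshold networks. They translate a sign-constrained network, gate by gate, into a classical monotone model of computation. They then exhibit a polynomial-time function that this model cannot handle. Their model is the monotone Boolean circuit. Ours is the subspace arrangement, the object underlying monotone span programs. The translation can be carried out over $\mathbb R$, and we prove that real arrangements cannot imitate arrangements over finite fields, whatever their dimension.

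### 1.1 Our contributions

**Simulation and expressive power.** Let $K$ be a positive definite matrix whose coordinates are divided into $n$ blocks of arbitrary sizes. Write $K_S$ for the principal submatrix on the blocks in $S$. We call
$$G(S)=\log\det K_S$$
a *Gaussian entropy*. Up to normalization, it is the differential entropy of a subset of $n$ jointly Gaussian vectors. Let $\mathcal G$ be the closed convex cone generated by Gaussian entropies, and $\mathcal H$ the one generated by entropy functions.

**Theorem 1.** *Every real submodular network computes a function in $\mathcal G$. If this function is monotone, it also belongs to $\mathcal H$.*

On four elements every matroid is real. The simulation therefore settles the question of [6] with no assumption on the matroids.

**Theorem 2.** *For every $n\ge4$ there is a polymatroid on $[n]$ that no submodular network $\alpha$-approximates with $\alpha<16/15$. In particular, DSPNs do not represent all polymatroids.*

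**Approximation when compared to general networks.** Our main result shows that the converse of Theorem 1 fails by a polynomial factor. We prove it for the whole cone $\mathcal G$. Besides real networks, this cone contains the unnormalized log-likelihoods of determinantal point processes with positive definite kernels, and the information gains of Gaussian processes.

**Theorem 3.** *There is a constant $c>0$ such that the following hold for all large $n$.*

1. *There is an entropy function $f$ on $[n]$, computed exactly by an unrestricted threshold network of size $\mathrm{poly}(n)$, such that every $G\in\mathcal G$ that $\alpha$-approximates $f$ has $\alpha\ge c\,n^{1/4}$.*
2. *There is a polymatroid $f$ on $[n]$ such that every $G\in\mathcal G$ that $\alpha$-approximates $f$ has $\alpha\ge c\,(n/\log n)^{1/3}$.*

*In particular, both bounds hold for real submodular networks of any size and depth.*

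The approximating function need not be monotone. For monotone real networks, the first bound already holds on a constant fraction of a data set with $O(n)$ points (Corollary 9).

The main ingredient is an inequality that may be useful elsewhere. For $\kappa\ge1$, call a random set $X\subseteq V$ *$\kappa$-pairwise* if
$$\mathbb P(e,e'\in X)\le\kappa\,\mathbb P(e\in X)\,\mathbb P(e'\in X)\qquad\text{for all }e\ne e'.$$
Pairwise independent sets have $\kappa=1$. An *information gain* is a function
$$F(S)=\log\det\Big(I+\sum_{e\in S}A_e\Big),$$
where the $A_e$ are positive semidefinite matrices of any common dimension.

**Theorem 4.** *Let $X,Y$ be random subsets of $V$ with $\mathbb P(e\in X)=\mathbb P(e\in Y)=p_e$ for all $e$, and let $X$ be $\kappa$-pairwise.*

1. *Every information gain $F$ satisfies $\mathbb EF(Y)\le6\kappa\,\mathbb EF(X)$.*
2. *If all the $p_e$ are equal, every monotone $G\in\mathcal G$ satisfies $\mathbb EG(Y)\le132\kappa\,\mathbb EG(X)$.*

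Thus a pairwise independent choice of Gaussian measurements is within a constant of the most informative choice with the same marginals. For discrete variables this is far from true.

## 2 Related work

The limitation of DSFs proved in [7] concerns exact representation. The closest approximation result we know is due to Devanur, Dughmi, Schwartz, Sharma and Singh [9]. They consider coverage functions and sums of budget-additive functions, which are DSFs with one hidden layer and no negative weights. Building on Balcan and Harvey [2], they show that these classes can be forced to lose a factor $\Omega(n^{1/3}/\log^2n)$. They also note an upper bound of $O(\sqrt n\log n)$ that follows from [14].

Theorem 3 improves that lower bound and extends it to all depths, signed modular terms, real matroid layers and log-determinants. The larger class is itself polynomially far from coverage functions (Remark 11), so the extension is not a formal consequence. The hard function in Theorem 3(2) is a variant of the construction in [2]. Extended DSFs [16] become universal by adding a minimum gate, which does not preserve submodularity, so they fall outside our model.

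The operations on subspaces used for Theorem 1 are classical [18]. Matúš and Csirmaz [19] proved the corresponding closure properties for $\mathcal H$. Shadbakht and Hassibi [24] studied how much of the entropy region is generated by Gaussians. Monotone span programs over different fields were separated in [5, 21]. Those results bound the size needed for a Boolean function, while ours bounds an approximation factor at every size.

The ratio in Theorem 4 is a *correlation gap*. For fully independent $X$ it is at most $e/(e-1)$ for every polymatroid [1, 8]. Ramachandra and Natarajan [23] studied a pairwise independent version. Dughmi, Kalayci and Patel [11] showed that pairwise independence can incur an unbounded loss for matroids over finite fields. Constant bounds are known for several families, including laminar, graphic and regular matroids [11, 15]. We are not aware of such a bound for all real matroids, or for log-determinants.

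Our proof changes coordinates and then computes a second moment. This method goes back to Forster [13], is related to Barthe's theorem [4], and underlies rank bounds for design matrices [3, 12]. We use a regularized change of coordinates and integrate over the signal-to-noise ratio.

## 3 Preliminaries and notation

We write $g(e\mid S)=g(S\cup\{e\})-g(S)$ and $V-e=V\setminus\{e\}$. A function $m$ is *modular* if $m(S)=\sum_{e\in S}m_e$. The *tight part* of a submodular function $g$ is
$$g^\circ(S)=g(S)-\sum_{e\in S}g(e\mid V-e).$$
It is always a polymatroid, and it does not change when a modular function is added to $g$. If $g$ is monotone, then $g-g^\circ$ is non-negative and modular.

If $g$ is a polymatroid and a random set $X$ contains each element of $T$ with probability at least $p$, then
$$\mathbb Eg(X)\ge p\,g(T).\tag{1}$$
This is Shearer's inequality. It follows by taking expectations in $g(X)\ge\sum_{e\in X\cap T}g(e\mid T\cap[e-1])$.

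A *submodular network* is a finite sequence of units, each of one of two kinds:

- A weighted rank function $S\mapsto\max\{w(J):J\subseteq S\text{ independent in }M\}$, where $M$ is a matroid on $V$ and $w\ge0$.
- A function $\sigma(\sum_ja_ju_j)$, where the $u_j$ are earlier units, $a_j\ge0$, and $\sigma:\mathbb R_+\to\mathbb R_+$ is concave and non-decreasing with $\sigma(0)=0$.

Each unit may have its own matroid or activation. The output is the last unit plus a modular function with arbitrary signs. DSFs are the case in which every matroid is free. In a DSPN the weights $w$ are produced by another network, and we let them be arbitrary.

An *arrangement* of subspaces $U_1,\dots,U_n\subseteq\mathbb R^k$ has rank function $S\mapsto\dim U_S$, where $U_S=\sum_{e\in S}U_e$. Let $\mathcal L$ be the closed convex cone generated by these rank functions, and $\mathcal I$ the one generated by information gains.

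The generating families of $\mathcal L,\mathcal I,\mathcal G$ and $\mathcal H$ are closed under addition, by taking direct sums or independent copies. Hence every member of one of these cones is a limit of positive multiples of single generators. All members are submodular. Rescaling the blocks of $K$ adds an arbitrary modular function to a Gaussian entropy. The cone $\mathcal G$ is also closed under $G\mapsto G(\cdot\cap W)$: replace the variables outside $W$ by independent standard ones.

**Lemma 5.** *We have $\mathcal L\subseteq\mathcal I\subseteq\mathcal G$ and $\mathcal L\subseteq\mathcal H$.*

*Proof.* Let $\Pi_e$ be the orthogonal projection onto $U_e$. Then
$$\frac{\log\det(I+\lambda\sum_{e\in S}\Pi_e)}{\log\lambda}\longrightarrow\dim U_S\qquad\text{as }\lambda\to\infty,$$
so $\mathcal L\subseteq\mathcal I$. Next, write $A_e=M_e^\top M_e$ and stack the $M_e$ into a matrix $M$. Then $\det(I+\sum_{e\in S}A_e)=\det(I+MM^\top)_S$, so $\mathcal I\subseteq\mathcal G$.

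Finally, choose a basis of each $U_e$. By a theorem of Rado [22], a matroid representable over some field is representable over a finite field $\mathbb F$. Apply this to the chosen vectors. Let $Z_e$ list the inner products of a uniformly random vector with the vectors representing the basis of $U_e$. Then $H((Z_e)_{e\in S})=\dim U_S\cdot\log|\mathbb F|$. ∎

## 4 A reduction from networks to subspace arrangements

We first show how to simulate a single neuron.

**Lemma 6.** *Let $g\in\mathcal L$. Then $\sigma\circ g\in\mathcal L$ for every activation $\sigma$ as above, and $g^\circ\in\mathcal L$.*

*Proof.* We start with $\min(g,t)$ for $t>0$. By continuity we may assume that $g(S)=a\dim U_S$. Taking a direct sum of many copies makes $a$ as small as we like. A generic linear map to $\mathbb R^{\lceil t/a\rceil}$ sends each of the finitely many spaces $U_S$ to a space of dimension $\min(\dim U_S,\lceil t/a\rceil)$. The rank function of the image arrangement, multiplied by $a$, is within $a$ of $\min(g,t)$. Hence $\min(g,t)\in\mathcal L$.

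Let $0=t_0<t_1<\dots<t_\ell$ be the values of $g$. Let $s_j$ be the slope of the chord of $\sigma$ over $[t_{j-1},t_j]$, and put $s_{\ell+1}=0$. The $s_j$ are non-increasing, and
$$\sigma\circ g=\sum_{j=1}^{\ell}(s_j-s_{j+1})\min(g,t_j)\in\mathcal L.$$

The map $g\mapsto g^\circ$ is linear, so for the second claim we may assume that $g(S)=\dim U_S$. Fix $e$ and replace $U_e$ by $U_e\cap U_{V-e}$. For $S\ni e$, the new span is $U_S\cap U_{V-e}$, by the modular law. Its dimension is $g(S)-g(e\mid V-e)$. The other sets are unaffected. Doing this for each element in turn produces $g^\circ$. ∎

*Proof of Theorem 1.* Consider a weighted rank unit. Order the elements so that $w_1\ge\dots\ge w_n\ge w_{n+1}:=0$. By the greedy algorithm, the unit equals
$$\sum_{j=1}^n(w_j-w_{j+1})\operatorname{rank}_M(S\cap[j]).$$
This lies in $\mathcal L$ when $M$ is real. By Lemma 6 and induction, every unit lies in $\mathcal L$.

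The output is $N=u+m$ with $u\in\mathcal L$ and $m$ modular, so $N\in\mathcal G$. If $N$ is monotone, it is the sum of $N^\circ=u^\circ$ and a non-negative modular function. Therefore
$$N\in\mathcal L,\tag{2}$$
and Lemma 5 gives $N\in\mathcal H$. ∎

### 4.1 A counter-example to universality

*Proof of Theorem 2.* Define $f$ on $\{1,2,3,4\}$ as follows. Singletons have value $2$. Pairs have value $3$, except that $f(\{3,4\})=4$. Larger sets have value $4$. The marginals of $f$ over sets of size $0,1,2,3$ lie in $\{2\},\{1,2\},\{0,1\},\{0\}$ respectively, so $f$ is a polymatroid. Extend it to $[n]$ by ignoring the other elements.

Let $N$ be a submodular network that $\alpha$-approximates $f$, and restrict it to $\{1,2,3,4\}$. A matroid on four elements has rank at most two, or its dual does, so it is representable over $\mathbb R$. Hence the restriction of $N$ is a member of $\mathcal L$ plus a modular function.

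Ingleton's inequality [17] states that the rank function $g$ of any four subspaces satisfies
$$g(12)+g(13)+g(14)+g(23)+g(24)\ \ge\ g(1)+g(2)+g(34)+g(123)+g(124).$$
Modular functions satisfy it with equality, so it holds for $N$. For $f$ the two sides are $15$ and $16$. It follows that $15\alpha\ge16$. ∎

## 5 Pairwise independence suffices for Gaussian entropies

To obtain an unbounded gap, we replace Ingleton's inequality by Theorem 4. We prove its two parts in order. Both use the function
$$\varphi(z)=\log z+\frac1z-1,\qquad z>0.$$
It is non-negative, vanishes at $1$, and tends to infinity as $z\to0$ and as $z\to\infty$. Scalar functions act on symmetric matrices through their eigenvalues.

### 5.1 Information gains

*Proof of Theorem 4(1).* Write $A(S)=\sum_{e\in S}A_e$. For $\lambda\in[0,1]$ and a positive definite matrix $Q$, set
$$\Phi(\lambda,Q)=\operatorname{tr}\varphi(Q)+\sum_ep_e\big[\log\det(Q+\lambda A_e)-\log\det Q\big],$$
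and let $\Phi^*(\lambda)=\min_Q\Phi(\lambda,Q)$. We will show that
$$\tfrac12\,\mathbb EF(Y)\ \le\ \Phi^*(1)\ \le\ (2+\kappa)\,\mathbb EF(X).\tag{3}$$
This suffices, since $2(2+\kappa)\le6\kappa$.

**The change of coordinates.** Every term of $\Phi$ is non-negative, and $\Phi(\lambda,I)\le\Phi(1,I)$. So for each $\lambda$ the minimum is attained in the compact set $\{Q\succ0:\operatorname{tr}\varphi(Q)\le\Phi(1,I)\}$. Hence $\Phi^*$ is Lipschitz on $[0,1]$. Also $\Phi^*(0)=0$.

Fix $\lambda>0$ and a minimizer $Q$. Define
$$\tilde A_e=\lambda Q^{-1/2}A_eQ^{-1/2},\qquad B_e=\tilde A_e(I+\tilde A_e)^{-1},\qquad\bar B=\sum_ep_eB_e,\qquad\tau=\operatorname{tr}\bar B.$$
Note that $0\preceq B_e\preceq I$ and $B_e\preceq\tilde A_e$. The gradient of $\Phi$ in $Q$ vanishes:
$$Q^{-1}-Q^{-2}+\sum_ep_e\big[(Q+\lambda A_e)^{-1}-Q^{-1}\big]=0.$$
Multiplying on both sides by $Q^{1/2}$ gives $\bar B=I-Q^{-1}$. In particular,
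$$Q\succeq I\qquad\text{and}\qquad\bar B\preceq I.\tag{4}$$

The non-negative function $\Phi(\cdot,Q)-\Phi^*$ vanishes at $\lambda$. So if $\lambda<1$ and $\Phi^*$ is differentiable at $\lambda$, then
$$(\Phi^*)'(\lambda)=\partial_\lambda\Phi(\lambda,Q)=\sum_ep_e\operatorname{tr}\big[A_e(Q+\lambda A_e)^{-1}\big]=\frac\tau\lambda.\tag{5}$$

**The second moment.** Let $B(X)=\sum_{e\in X}B_e$, so that $\mathbb E\operatorname{tr}B(X)=\tau$. Since $\operatorname{tr}(B_eB_{e'})\ge0$, the pairwise condition and (4) give
$$\mathbb E\operatorname{tr}B(X)^2\le\sum_ep_e\operatorname{tr}B_e^2+\kappa\operatorname{tr}\bar B^2\le(1+\kappa)\tau.$$
For $M\succeq0$, let $\delta(M)=\operatorname{tr}[M(I+M)^{-1}]$. For all $z\ge0$ and all real $s$,
$$\frac z{1+z}\ge2sz-s^2(z+z^2),$$
because the difference is $z(1-s(1+z))^2/(1+z)$. Apply this to the eigenvalues of $B(X)$ with $s=1/(2+\kappa)$. We obtain
$$\mathbb E\,\delta(B(X))\ge\frac\tau{2+\kappa}.$$

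Now $B(X)\preceq Q^{-1/2}\lambda A(X)Q^{-1/2}$. Since $Q\succeq I$, the ordered eigenvalues of the right side are at most those of $\lambda A(X)$. The function $\delta$ is increasing in each eigenvalue, so
$$\frac{\tau}{2+\kappa}\le\mathbb E\,\delta(\lambda A(X))=\lambda\,\frac{d}{d\lambda}\,\mathbb E\log\det(I+\lambda A(X)).$$
Combining this with (5) and integrating over $\lambda\in(0,1)$ proves the right inequality in (3).

**The comparison with $Y$.** Take $\lambda=1$. By (4) and the subadditivity of information gains,
$$F(S)\le\log\det(Q+A(S))\le\log\det Q+\sum_{e\in S}\log\det(I+\tilde A_e).$$
We have $\log\det Q=\operatorname{tr}\varphi(Q)+\tau$, because $\tau=\operatorname{tr}(I-Q^{-1})$. Taking expectations gives $\mathbb EF(Y)\le\Phi^*(1)+\tau$. Finally, $z/(1+z)\le\log(1+z)$ implies
$$\tau\le\sum_ep_e\log\det(I+\tilde A_e)\le\Phi^*(1).$$
This proves the left inequality in (3). ∎

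By taking limits, Theorem 4(1) holds on all of $\mathcal I$, and hence on $\mathcal L$.

### 5.2 Arbitrary covariances

Every Gaussian entropy is an information gain plus a modular function. That function may be negative and cancel almost all of the gain, so the first part does not apply directly. The next lemma gives an approximate decomposition in which the cancellation is controlled.

**Lemma 7.** *Let $G(S)=\log\det K_S$, and suppose that the diagonal blocks of $K^{-1}$ are identity matrices. Then there are an information gain $F$ and modular functions $\ell,w$ with $\ell(V)\ge0$ and $w(V)\le2G(V)$, such that*
$$|G(S)-F(S)-\ell(S)|\le\tfrac12F(S)+3w(S)\qquad\text{for all }S.$$

*Proof.* Split the spectrum of $K$ at $2$, writing
$$K=I+P+R,\qquad P=\max(K-2I,0),\qquad R=\min(K,2I)-I.$$
Then $P\succeq0$, and the spectrum of $R$ lies in $(-1,1]$. Let
$$\psi(x)=x-\log(1+x)=\int_0^x\frac{t}{1+t}\,dt.$$
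This function is convex, with $\psi(0)=0$ and $\psi(x)\ge x^2/4$ on $(-1,1]$. Define
$$F(S)=\log\det(I+P_S),\qquad\ell(S)=\operatorname{tr}R_S,\qquad w(S)=\operatorname{tr}\big[\psi(R)_S\big].$$
Writing $P=MM^\top$ shows, as in Lemma 5, that $F$ is an information gain.

**The totals.** Let $z_1,z_2,\dots$ be the eigenvalues of $K$. The assumption on $K^{-1}$ gives $\sum_i(1/z_i-1)=0$. Hence $G(V)=\sum_i\varphi(z_i)$, and
$$\ell(V)=\sum_i\Big(\min(z_i,2)+\frac1{z_i}-2\Big)\ge0.$$
The functions $\psi(z-1)$ and $\varphi(z)$ vanish at $1$, and their derivatives are $(z-1)/z$ and $(z-1)/z^2$. So $\psi(z-1)\le2\varphi(z)$ on $(0,2]$. Since $\varphi$ increases beyond $2$, we get $w(V)\le2G(V)$.

**The error.** Fix $S$, and put $C=(I+P_S)^{-1/2}$, $B=I-C^2$ and $Z=CR_SC$. Then $K_S=C^{-1}(I+Z)C^{-1}$, so
$$G(S)=F(S)+\operatorname{tr}Z-\operatorname{tr}\psi(Z)=F(S)+\ell(S)-\operatorname{tr}(BR_S)-\operatorname{tr}\psi(Z).$$
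We have $\operatorname{tr}B^2\le\operatorname{tr}B\le F(S)$ and $\operatorname{tr}[(R_S)^2]\le\operatorname{tr}[(R^2)_S]\le4w(S)$. Therefore
$$|\operatorname{tr}(BR_S)|\le\tfrac12\operatorname{tr}B^2+\tfrac12\operatorname{tr}[(R_S)^2]\le\tfrac12F(S)+2w(S).$$

Let $v$ be a unit eigenvector of $Z$, and let $u$ be $Cv$ padded with zeros outside $S$. Then $\|u\|\le1$, and the eigenvalue of $v$ is $\langle u,Ru\rangle$. Jensen's inequality, with the missing mass $1-\|u\|^2$ placed at zero, gives $\psi(\langle u,Ru\rangle)\le\langle u,\psi(R)u\rangle$. Summing over an orthonormal eigenbasis yields
$$0\le\operatorname{tr}\psi(Z)\le\operatorname{tr}\big[C\,\psi(R)_S\,C\big]\le w(S).$$
The two estimates prove the lemma. ∎

*Proof of Theorem 4(2).* Let $p$ be the common marginal. Suppose that $G$ is the limit of multiples $G_j$ of Gaussian entropies. For each $\varepsilon>0$, the function $G_j(S)+\varepsilon|S|$ is again such a multiple, and it is monotone for large $j$. So we may assume that $G(S)=\log\det K_S$.

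The non-negative modular function $G-G^\circ$ has the same mean on $X$ and $Y$. It is therefore enough to treat $G^\circ$. By the Schur complement formula,
$$G(e\mid V-e)=-\log\det\big[(K^{-1})_{\{e\}}\big].$$
Hence $G^\circ$ is the Gaussian entropy of $\Lambda K\Lambda$, where $\Lambda$ is block diagonal with blocks $[(K^{-1})_{\{e\}}]^{1/2}$. The inverse of $\Lambda K\Lambda$ has identity diagonal blocks. We may thus assume that $G$ is a polymatroid to which Lemma 7 applies.

Put $\bar\ell=p\,\ell(V)\ge0$ and $\bar w=p\,w(V)$. By (1), $\bar w\le2p\,G(V)\le2\,\mathbb EG(X)$. Lemma 7 gives
$$\mathbb EG(Y)\le\tfrac32\,\mathbb EF(Y)+\bar\ell+3\bar w,\qquad\mathbb EF(X)\le2\big(\mathbb EG(X)-\bar\ell+3\bar w\big).$$
Together with Theorem 4(1), these imply
$$\mathbb EG(Y)\le18\kappa\,\mathbb EG(X)+(1-18\kappa)\bar\ell+(54\kappa+3)\bar w\le132\kappa\,\mathbb EG(X).\qquad∎$$

## 6 A polynomial separation between submodular networks and entropy functions

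This section proves Theorem 3 in three steps. We first remove the monotonicity assumption in Theorem 4. We then give an explicit entropy function that violates the resulting inequality. Finally, we give a polymatroid that violates it by a larger factor.

### 6.1 Restoring monotonicity with the harmonic extension

The *harmonic*, or multilinear, extension of $G$ is $\hat G(x)=\mathbb EG(W)$ for $x\in[0,1]^n$, where $W$ contains each $e$ independently with probability $x_e$. In [20] it carries a hard function to the solid cube. Here we use it to smooth the approximating function.

**Lemma 8.** *Let $f$ be a polymatroid that is $\alpha$-approximated by some $G\in\mathcal G$. Suppose that all marginals of $X$ and $Y$ equal $p$, and that $X$ is $\kappa$-pairwise. Then*
$$\mathbb Ef(Y)\le800\,\kappa\,\alpha\,\mathbb Ef(X).$$

*Proof.* Let $W$ be a uniformly random subset of $V$, and set
$$G_1(S)=\hat G\big(\tfrac12\mathbf 1_S\big)=\mathbb EG(S\cap W).$$
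Then $G_1\in\mathcal G$. By (1) and the monotonicity of $f$, we have $f/2\le G_1\le\alpha f$.

Put $M=\alpha f(V)$ and $a_e=G_1(e\mid V-e)=\frac12\partial_e\hat G(\frac12\mathbf 1)$. By submodularity, the positive $a_e$ sum to at most $G_1(\{e:a_e>0\})\le M$.

The function $h(s)=\hat G(s\mathbf 1)$ takes values in $[0,M]$. It is concave, since all second derivatives of $\hat G$ are non-positive. Hence
$$\sum_ea_e=\tfrac12h'(\tfrac12)\ge h(1)-h(\tfrac12)\ge-M.$$
It follows that the modular function with weights $m_e=\max(-a_e,0)$ has $m(V)\le2M$.

The function $G_2=G_1+m$ lies in $\mathcal G$. It is monotone, because it is submodular and $G_2(e\mid V-e)\ge0$ for all $e$. By (1),
$$\mathbb EG_2(X)\le\alpha\,\mathbb Ef(X)+2\alpha p\,f(V)\le3\alpha\,\mathbb Ef(X).$$
Theorem 4(2) now gives $\frac12\mathbb Ef(Y)\le\mathbb EG_2(Y)\le396\,\kappa\alpha\,\mathbb Ef(X)$. ∎

### 6.2 Lines and grids

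As in the depth-two counter-example of [20], we compare averages over two families of inputs. Our families are the lines and the grids of a finite plane.

*Proof of Theorem 3(1).* Choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$, and let $r=\lfloor\sqrt q\rfloor$. We may take $V=\mathbb F_q^2$, since extra elements can carry constant variables and $\mathcal G$ is closed under restriction.

Let $\pi$ be a uniformly random polynomial in $\mathbb F_q[x,y]$ of degree less than $r$ in each variable. Let $f(S)$ be the entropy of $(\pi(v))_{v\in S}$, measured in base $q$. Then $f(S)$ is the rank of the evaluation map on $S$. Gaussian elimination computes it in polynomial time, so a Boolean circuit of polynomial size computes its binary digits. A threshold network simulates this circuit and adds up the digits in its output layer.

Let $X$ be uniform among the $q(q+1)$ lines. Each point lies in $X$ with probability $1/q$, and each pair with probability $1/(q(q+1))$. So $X$ is $1$-pairwise. On a line, $\pi$ restricts to a univariate polynomial of degree at most $2r-2$. Thus
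$$f(X)\le2r.$$

Let $\Gamma$ be any set of $q$ points containing $\{0,\dots,r-1\}^2$, and let $Y$ be a uniformly random translate of $\Gamma$. All marginals of $Y$ equal $1/q$. The set $Y$ contains an $r\times r$ product set, and the values of $\pi$ there determine $\pi$. Thus
$$f(Y)=r^2.$$
Lemma 8 gives $\alpha\ge r/1600=\Omega(n^{1/4})$. ∎

The same example rules out approximate interpolation. Let $\mathcal D$ be the equal mixture of the laws of $X$ and $Y$. It is supported on at most $2q^2+q$ sets.

**Corollary 9.** *Let $N$ be a real submodular network that computes a monotone function. If $f(S)\le N(S)\le\alpha f(S)$ with probability at least $23/24$ over $S\sim\mathcal D$, then $\alpha\ge r/24$.*

*Proof.* Let $\eta_X,\eta_Y$ be the failure probabilities on $X$ and $Y$, so that $\eta_X+\eta_Y\le1/12$. By (2) and Lemma 6, $N'=\min(N,r^2)$ lies in $\mathcal L$. Theorem 4(1) gives
$$(1-\eta_Y)r^2\le\mathbb EN'(Y)\le6\,\mathbb EN'(X)\le12\alpha r+6\eta_Xr^2.$$
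Hence $r^2/2\le12\alpha r$. ∎

### 6.3 General submodular targets

We adapt the expander construction of Balcan and Harvey [2]. We include the proof because we also need the sets of low value to be nearly pairwise independent.

**Lemma 10.** *For all large $n$ there are a polymatroid $f$ on at most $n$ elements and random sets $X,Y$, with all marginals equal to the same $p$, such that $X$ is $8$-pairwise and*
$$\mathbb Ef(Y)\ge\Omega\big((n/\log n)^{1/3}\big)\,\mathbb Ef(X)>0.$$

*Proof.* Set
$$k=n^3,\qquad b=2\lceil\log_2k\rceil,\qquad L=\Big\lfloor\Big(\frac n{44b}\Big)^{1/3}\Big\rfloor,\qquad D=bL,\qquad q=44L^2.$$
The ground set is $[D]\times[q]$, which has at most $n$ elements. Let $T_1,\dots,T_{k+1}$ be independent random sets, each containing one independent uniform point from each of the $D$ rows. Write $T(J)=\bigcup_{j\in J}T_j$. Call the family *expanding* if
$$|T(J)|\ge(D-b/2)|J|\qquad\text{whenever }|J|\le2L.$$

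**Choosing the sets.** Fix $J$ with $|J|=s\le2L$, and expose its $sD$ points one at a time. Each repeats an earlier point with conditional probability at most $2L/q$. So the probability of at least $bs/2$ repeats is at most
$$\binom{sD}{bs/2}\Big(\frac{2L}q\Big)^{bs/2}\le\Big(\frac{4\mathrm eL^2}q\Big)^{bs/2}\le2^{-bs}.$$
The family therefore fails to expand with probability at most $\sum_{s\ge1}((k+1)2^{-b})^s=o(1)$.

Note that $k/q^2\ge n$. By Markov's inequality and Chernoff's bound, we can fix $T_1,\dots,T_k$ with three properties:

- The whole family is expanding with probability at least $1/2$ over $T_{k+1}$. In particular, the first $k$ sets form an expanding family.
- Each point lies in at least $k/(2q)$ of these $k$ sets.
- Each pair of distinct points lies in at most $2k/q^2$ of them.

**The function.** For $J\subseteq[k]$ put $\gamma(S,J)=|S\cup T(J)|-(D-b)|J|$, and define
$$f(S)=\min\Big(\frac D2,\ \min_{|J|\le L}\gamma(S,J)\Big).$$
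By expansion, $\gamma(S,J)\ge b|J|/2$ for $|J|\le2L$. Hence $f(\emptyset)=0$, and $f$ is clearly monotone.

We check submodularity for a pair $S,S'$. If $f(S)$ or $f(S')$ equals $D/2$, it follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima. As a function of the pair $(S,J)$, $\gamma$ is a coverage function minus a modular one. Therefore
$$f(S)+f(S')\ge\gamma(S\cup S',J\cup J')+\gamma(S\cap S',J\cap J').$$
The second term is at least $f(S\cap S')$. The first is at least $f(S\cup S')$, because either $|J\cup J'|\le L$ or the term exceeds $bL/2=D/2$.

**The two distributions.** Let $p=1/(2q)$. To draw $X$, choose $j\in[k]$ uniformly and keep each point $e$ of $T_j$ independently with probability $p/\mathbb P_j(e\in T_j)\le1$. All marginals equal $p$, and pairs occur with probability at most $2/q^2=8p^2$. Moreover, $f(X)\le\gamma(T_j,\{j\})=b$.

To draw $Y$, keep each point of $T_{k+1}$ with probability $1/2$. If the whole family is expanding, then for every $J\subseteq[k]$ with $|J|\le L$,
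$$\gamma(T_{k+1},J)\ge(D-b/2)(|J|+1)-(D-b)|J|\ge D/2.$$
In that case $f(T_{k+1})=D/2$. By (1), $\mathbb Ef(Y)\ge D/8=bL/8$, and also $\mathbb Ef(X)\ge pD/2>0$. The ratio is at least $L/8$. ∎

*Proof of Theorem 3(2).* Apply Lemma 8 with $\kappa=8$ to the function of Lemma 10, and extend it to $[n]$ by ignoring the extra elements. The last sentence of the theorem follows from Theorem 1. ∎

**Remark 11.** A single real rank unit can be polynomially far from every coverage function, that is, from every non-negative combination of the functions $\mathbf 1(S\cap T\neq\emptyset)$.

Let $v_1,v_2,v_3\in\mathbb R^2$ be pairwise non-parallel. Consider the rank function of the $n=3^k$ vectors $v_{i_1}\otimes\dots\otimes v_{i_k}$. Let $\mathcal A=\{\{1\},\{2\},\{3\},\{1,2,3\}\}$, and let $\mathcal B$ consist of the three pairs. Every subset of $[3]$ meets at least as many members of $\mathcal A$ as of $\mathcal B$. Replacing one factor at a time, every $T\subseteq[3]^k$ meets at least as many product sets from $\mathcal A^k$ as from $\mathcal B^k$.

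So a coverage function has at least as large a sum over $\mathcal A^k$ as over $\mathcal B^k$. Rank is multiplicative on product sets, so its two sums are $5^k$ and $6^k$. Any approximation by a coverage function therefore loses a factor of at least $(6/5)^k\ge n^{0.16}$.

## 7 Conclusion

We compared submodular networks with entropy functions. Every monotone DSF is a limit of rescaled entropy functions, but some entropy functions are polynomially far from every DSF. The obstruction is shared by all Gaussian entropies. It cannot be removed by adding depth, width, real matroid units, or log-determinant terms at the output.

Our polynomial bounds require real matroids. For DSPNs with arbitrary matroids we disproved universality, but obtained only the factor $16/15$. Our results also do not cover concave layers placed on top of log-determinant units. Finally, we do not know whether the exponent $1/4$ is optimal for entropy functions.
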